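# The Optimal Approximation Factor for Submodular Ratios with a Symmetric Numerator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(X)/g(X)$, where $f$ is a symmetric submodular function and $g$ is any nonnegative submodular function. This is the general form of the normalized cut problem, which Bai et al. (2016) left without an approximation guarantee. We give a randomized polynomial-time $O(\sqrt{n/\log n})$-approximation, matching the known value-oracle lower bound up to a constant. The result follows from a stronger one: under a budget on $f$, a constant fraction of the optimal value of $g$ can be obtained while exceeding the budget by a factor $O(\sqrt{n/\log n})$. The same method approximates a symmetric submodular function everywhere within this optimal factor.

## 1. Introduction

Let $V$ have $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and *symmetric* if $f(S)=f(V\setminus S)$ for all $S$. We write $f(S|A)=f(A\cup S)-f(A)$. Functions are given by value oracles. Real arithmetic and sampling have unit cost, and we freely use polynomial-time submodular minimization (Schrijver, 2000).

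Let $f$ and $g$ be nonnegative and submodular, with $f$ symmetric. We consider

$$\text{Problem 1: }\ \min_{X:\,g(X)>0}\frac{f(X)}{g(X)},\qquad\qquad \text{Problem 2: }\ \max\{g(X): f(X)\le\beta\}.$$

Bai et al. (2016) introduced ratio of submodular (RS) minimization and gave an $O(\sqrt n\log n)$-approximation for monotone functions. They observed that normalized cut is an instance in which neither function is monotone, and for that setting they proposed only a heuristic. The best guarantee for Problem 1 that we can derive directly from the literature is $O(n)$.

We prove that **the optimal polynomial-time approximation factor for Problem 1 is $\Theta(\sqrt{n/\log n})$**. The upper bound is our contribution; the lower bound is due to Svitkina & Fleischer (2011). The degree of our polynomial running time is a very large constant, so the algorithm is not practical.

### 1.1. Applications

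**Normalized Cuts and Balanced Clustering:** Up to scaling, the objective of Shi & Malik (2000) is a graph cut divided by $m(X)m(V\setminus X)$, for a modular volume $m$. Narasimhan & Bilmes (2007) used local search for balanced clustering with submodular costs. In Problem 1 the cost may be a hypergraph cut or the mutual information between the two sides. The balance term may be any nonnegative submodular function.

**Selection under a Boundary Budget:** Problem 2 asks for a valuable set that interacts little with its complement. We obtain $1/64$ of the optimal value at cost $O(\sqrt{n/\log n})\,\beta$.

### 1.2. RoadMap of this Paper

Section 2 discusses earlier work and reduces Problem 1 to Problem 2. Section 3 proves the main result, Theorem 3.10. Section 4 records the matching hardness. Section 5 treats monotone functions and approximation everywhere.

## 2. Connections to Related Problems

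Call $f$ a *connectivity function* if it is symmetric and submodular with $f(\emptyset)=0$. Such a function is nonnegative and *posimodular*, meaning that $f(S\setminus T)+f(T\setminus S)\le f(S)+f(T)$. Consequently,

$$f(S\cup T),\ f(S\cap T),\ f(S\setminus T),\ f(S\triangle T)\ \le\ f(S)+f(T).\tag{1}$$

**Relation to submodular sparsest cut:** Svitkina & Fleischer (2011) obtain the factor $O(\sqrt{n/\log n})$ for any nonnegative submodular $f$ when $g$ is the cut function of an explicit graph. They test random modular functions against $f$, and gain $\sqrt{\log n}$ from events of inverse polynomial probability. We use both ideas. Eisenbrand et al. (2026) obtain the same factor for zonotope containment. In both works, one side of the comparison is an explicit sum of simple terms. We have no such representation.

**Relation to approximation everywhere:** The algorithm of Bai et al. rests on the ellipsoidal approximation of monotone functions by Goemans et al. (2009). For symmetric functions, Balcan et al. (2012) showed that a $\sqrt n$-approximation exists, and Devanur et al. (2013) computed an $(n-1)$-approximation from a Gomory–Hu tree.

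Every connectivity function has such a tree, computable in polynomial time (Goemans & Ramakrishnan, 1995). It is a weighted tree on $V$. The weight of an edge $uv$ is the minimum of $f$ over sets separating $u$ from $v$, and the two sides of the edge attain this minimum. By (1), $f(X)$ lies between the largest weight and the total weight of the tree edges cut by $X$. For example, when $f$ and $g$ are both connectivity functions, the best tree cut is an $(n-1)$-approximation for Problem 1.

**Relation to SCSK:** Problem 2 is a non-monotone version of the submodular cost submodular knapsack problem (Iyer & Bilmes, 2013). As in the monotone case (Bai et al., 2016), it suffices to solve this problem.

**Lemma 2.1.** *Suppose that for every connectivity function $f$ and every $\beta>0$ we can find $Y$ with $f(Y)\le\alpha\beta$ and $g(Y)\ge\gamma\max\{g(X):f(X)\le\beta\}$, where $\alpha\ge1$. Then $O(n\log n)$ such calls give a $2\alpha/\gamma$-approximation for Problem 1.*

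*Proof.* Use the connectivity function $f_0=f-f(\emptyset)$. Try every budget $2^iw$, where $w$ is a positive Gomory–Hu weight and $0\le i\le\lceil\log_2n\rceil$. Also try one budget for which $\alpha\beta$ is below every positive weight.

Let $X^*$ be optimal. If $f_0(X^*)>0$, some budget lies in $[f_0(X^*),2f_0(X^*)]$. Otherwise the extra budget forces $f_0(Y)=0$. In both cases some output has $f(Y)\le2\alpha f(X^*)$ and $g(Y)\ge\gamma g(X^*)$. □

## 3. Approximation Algorithms for a Symmetric Numerator

The algorithm first examines $f$ alone and divides $V$ into constantly many cells. Each cell is either small or *finished*. With suitable probability, the part of an optimal set lying in finished cells has a cheap description in a known laminar family. We maximize $g$ greedily over that family, and recurse on the small cells.

The costs of the recursion decrease geometrically. Katzelnick & Schwartz (2023) and Abboud & Schwartz (2026) use related recursions for submodular linear ordering. Here we must also avoid losing a constant fraction of $g$ at every level.

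Fix an absolute constant $K$ with $516K^{-9/20}\le1/2$. In this section $n$ is an upper bound on the size of the ground set, and it exceeds a sufficiently large constant $n_0\geq K$ unless stated otherwise. Given $\beta>0$ and $1\le k\le n^{1/10}$, put

$$b=\frac{\beta}{\sqrt{nk}},\qquad M=\beta\sqrt{n/k}=bn=\frac{\beta^2}{kb}.$$

For a connectivity function $f$ on a set $U$, define

$$q(S)=f(S)+b|S|,\qquad \kappa_v=\min\{q(S):v\in S\subseteq U\}.$$

### 3.1. Splitting the Numerator

A *cell* is a set $C$ together with a submodular function $\rho$ on it. Its connectivity function is

$$f(S)=\rho(S)+\rho(C\setminus S)-\rho(C)-\rho(\emptyset).$$

The input is a cell with $\rho=f/2$.

Let $A,A'\subseteq C$ be disjoint, and let $U=C\setminus(A\cup A')$. To *peel* $(A,A')$ is to replace $C$ by the cells $A,U,A'$, with functions $\rho(S)$, $\rho(A\cup S)$ and $\rho(A\cup U\cup S)$ respectively. Let $f'$ be the connectivity function of the middle cell $U$. Let $F$ be the direct sum of all three connectivity functions.

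**Lemma 3.1.** *We have $F\le f\le F+4f(A)+4f(A')$. Moreover, $f'(S)\le f(S|A)+f(S|A')$ for $S\subseteq U$.*

*Proof.* Subtract from each of the three new $\rho$-functions its value at $\emptyset$. By submodularity, their direct sum is at most $\rho(S)-\rho(\emptyset)$, with equality at $S=C$. Adding this inequality for $S$ and $C\setminus S$ gives $F\le f$.

Let $\tilde f'$ and $\tilde F$ result from peeling $(A',A)$ instead. Expanding the definitions gives

$$f'(S)+\tilde f'(S)=f(S|A)+f(S|A')\qquad(S\subseteq U).$$

This proves the last claim. By (1), the right side is at least $2f(S)-2f(A)-2f(A')$. Similarly, the two connectivity functions on $A$ sum to $f(S)+f(A\setminus S)-f(A)\ge2f(S)-2f(A)$, and likewise on $A'$. Subadditivity now gives $F+\tilde F\ge2f-4f(A)-4f(A')$. Finally, use $\tilde F\le f$. □

In particular, $f'(S\cap U)\le f(S)$, so peeling never increases $\kappa_v$. We call $f(A)+f(A')$ the *cost* of the peel.

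We may also merge cells by taking the direct sum of their functions. Every function produced by peeling and merging is a direct sum of minors of the original $\rho$. It can therefore be evaluated with $O(n)$ original oracle calls.

### 3.2. A Random Greedy Process

Fix a cell $U$ with connectivity function $f$. Suppose $z\in\mathbb R^U$ satisfies $|z(S)|\le q(S)$ for all $S$, and let $\bar z=z-\frac{z(U)}{|U|}\mathbf 1$. Say that $z$ *passes* if $\bar z(S)\le2f(S)$ for all $S$. One submodular minimization tests this.

**Lemma 3.2.** *If $z$ passes, then $|\bar z(S)|\le2f(S)$ for all $S$. Otherwise the test yields a nonempty $Y$ with $|Y|\le|U|/2$ and $f(Y)<2b|Y|$.*

*Proof.* The first claim holds because $\bar z(U\setminus S)=-\bar z(S)$. For the second, let $Y$ be the smaller side of a violated cut. Since $|z(U)|\le b|U|$, we get $2f(Y)<|\bar z(Y)|\le f(Y)+2b|Y|$. □

Let $h(S)=\min\{q(T):S\subseteq T\subseteq U\}$. This function is monotone and submodular, with $h(\emptyset)=0$ and $h(\{v\})=\kappa_v$.

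Given a nonempty $W\subseteq U$ and $\mu>0$, set $a=\mu/(2|W|)$. A *run* is the following process on the time interval $[0,1]$.

- Start with $I=\emptyset$ and $z=0$.
- Each $v\in W$ with $\lambda_v:=h(\{v\}|I)>0$ fires at rate $a/\lambda_v$.
- When $v$ fires, set $z_v=\pm\lambda_v$ with a fair random sign, and add $v$ to $I$.

There are at most $|W|$ firings, and the values $\lambda_v$ never increase. Submodularity gives $\sum_{v\in S}|z_v|\le h(S)\le q(S)$ at all times. The run *fails* if any of its successive vectors $z$ does not pass.

The next lemma says that if runs rarely fail, then a cheap set has small total marginal gain with non-negligible probability.

**Lemma 3.3.** *Suppose $\kappa_v\le6\beta$ on $W$, and a run fails with probability $\delta$. Let $B\subseteq U$ satisfy $f(B)\le\beta$ and $|B|\le2|U|/3$. Let $\Lambda=\sum_{v\in B\cap W}\lambda_v$ at the end of a run. For $0<\theta\le k/\beta$,*

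$$\mathbb E\left[\mathbf 1_{\{h(I)\le\mu\}}\,e^{-a\theta^2\Lambda/18}\right]\ \ge\ e^{-2\theta\beta}\left(1-e^{8k}\big(\delta+e^{-\mu/(50\beta)}\big)\right).$$

*Proof.* We use the standard exponential martingale of a finite-state Markov chain (Ethier & Kurtz, 1986). If a function $\psi_t$ of the state starts at zero and makes jumps $d$ at rates $r_d(t)$, then

$$\exp\Big(\psi_t-\int_0^t\sum_d r_d(u)(e^d-1)\,du\Big)$$

is a martingale with mean one.

First take $\psi=h(I)/(6\beta)$. Its jumps are at most one, so the integrand is at most $(e-1)\mu/(12\beta)$. Markov's inequality gives

$$\Pr[h(I)>\mu]\le e^{-(3-e)\mu/(12\beta)}\le e^{-\mu/(50\beta)}.$$

Next take $\psi=\theta\bar z(B)$. Firing $v$ changes $\bar z(B)$ by $\pm c_v\lambda_v$, where $c_v=\mathbf 1_B(v)-|B|/|U|$. We have $|c_v|\le1$ everywhere and $c_v\ge1/3$ on $B$. The integrand is therefore

$$\sum_{v\in W:\,\lambda_v>0}\frac a{\lambda_v}\big(\cosh(\theta c_v\lambda_v)-1\big)\ \ge\ \frac{a\theta^2}{18}\sum_{v\in B\cap W}\lambda_v\ \ge\ \frac{a\theta^2\Lambda}{18}.$$

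Stop this martingale if $|\bar z(B)|$ exceeds $2\beta$. By Lemma 3.2, this has probability at most $\delta$. Up to and including the stopping time, $|\bar z(B)|\le8\beta$, so the stopped martingale is at most $e^{8k}$. If it is never stopped, its final value is at most $e^{2\theta\beta-a\theta^2\Lambda/18}$. Hence

$$1\le e^{2\theta\beta}\,\mathbb E\left[\mathbf 1_{\{h(I)\le\mu\}}e^{-a\theta^2\Lambda/18}\right]+e^{8k}\big(\delta+e^{-\mu/(50\beta)}\big).\qquad\square$$

### 3.3. From Marginal Gains to Cheap Sets

A small marginal gain $\lambda_v$ does not imply that $\kappa_v$ is small. One inexpensive peel makes this true for half of the elements.

**Lemma 3.4.** *Suppose a run ends with $h(I)\le\mu$ and marginal gains $\lambda_v$. In polynomial time we can sample a peel that, with probability at least $1/2$, has these properties:*

1. *It costs at most $24\mu$ and removes at most $12\mu/b$ elements.*
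2. *At most $|W|/2$ elements $v\in W$ remain in the middle cell and have new value $\kappa'_v>96\lambda_v$.*

*Proof.* Let $R$ be the largest minimizer of $q$ among supersets of $I$. For $v\in W\setminus R$ we have $\lambda_v>0$, and there is a set $S_v\supseteq R\cup\{v\}$ with $q(S_v)=q(R)+\lambda_v$. For every $Z\supseteq R$,

$$q(Z\cup S_v)-q(Z)\le q(S_v)-q(S_v\cap Z)\le\lambda_v.\tag{2}$$

Give each $v\in W\setminus R$ a Poisson clock of fixed rate $a/\lambda_v$. Let $P(t)$ be the union of $R$ and all $S_v$ whose clocks have rung by time $t$. Let $Q(t)$ be an independent copy. By (2), both $q(P(t))$ and $q(Q(t))$ have expectation at most $\mu+a|W|=3\mu/2$ for $t\le1$.

Choose $t,t'$ independently and uniformly in $[0,1]$. Put $P=P(t)$ and $Q=Q(t')$, and peel $(P,Q\setminus P)$. With probability at least $3/4$ we have $q(P)+q(Q)\le12\mu$, which gives the first property.

Let $D_v=S_v\setminus(P\cup Q)$. Condition on $Q$ and follow $q(P(t)\setminus Q)$ as $t$ increases. It starts at zero, and a ring of $v$ changes it by $q(D_v|P\setminus Q)$. Integrating its expected rate of change and using (1),

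$$\mathbb E\sum_v\frac a{\lambda_v}\,q(D_v|P\setminus Q)=\mathbb E\,q(P(1)\setminus Q)\le3\mu.$$

The same bound holds with $P$ and $Q$ exchanged. By Lemma 3.1 and submodularity, the function $q'=f'+b|\cdot|$ of the middle cell satisfies

$$0\le q'(D_v)\le q(D_v|P\setminus Q)+q(D_v|Q\setminus P).$$

Thus $\mathbb E\sum_vq'(D_v)/\lambda_v\le6\mu/a=12|W|$. Every remaining $v\in W$ belongs to $D_v$, so $\kappa'_v\le q'(D_v)$. By Markov's inequality, the second property also holds with probability at least $3/4$. □

### 3.4. From Cheap Sets to a Laminar Family

The set attaining $\kappa_v$ may extend outside the target set $B$. We need to control

$$\phi_v(B)=\min\{f(S):v\in S\subseteq B\}.$$

The next proof starts with the standard uncrossing argument for extreme sets (see Nagamochi, 2010).

**Lemma 3.5.** *Suppose $|U|\ge n/(2K)$. There is a randomized polynomial-time procedure that either aborts or makes a peel costing at most $b|U|/2$ and removing at most $|U|/2$ elements. For every fixed $B$ with $f(B)\le\beta$, with probability at least $8^{-3k}/2$ it does not abort and the middle cell $U'$ satisfies*

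$$\sum_{v\in B\cap U'}\phi'_v(B\cap U')\le4\sum_{v\in B}\kappa_v+3M,$$

*where $\phi'$ is defined using $f'$.*

*Proof.* Let $S_v$ be the smallest set attaining $\kappa_v$. If $w\in S_v$, submodularity gives $q(S_v\cap S_w)\le q(S_w)$, so $S_w\subseteq S_v$. If $w\notin S_v$ and $v\notin S_w$, then

$$\kappa_v+\kappa_w\le q(S_v\setminus S_w)+q(S_w\setminus S_v)\le\kappa_v+\kappa_w-2b|S_v\cap S_w|,$$

so the two sets are disjoint. The family is therefore laminar.

For $j\in\mathbb Z$, let $L_j=2^j\beta/k$, and let $\mathcal S_j$ consist of the maximal sets among $\{S_v:\kappa_v\le L_j\}$. Call $S\in\mathcal S_j$ *large* if $|S|>2^{-|j|}\beta/(kb)$. Since $b|S|\le L_j$, large sets occur only for $j\ge1$.

For $1\le j\le\log_2k$, select each large member of $\mathcal S_j$ independently with probability $8^{-j-1}$. Abort if the selected sets have total $q$-value above $b|U|/2$. Otherwise peel $(A,\emptyset)$, where $A$ is their union. This peel obeys the stated cost and size bounds. There are at most $2^jkb|U|/\beta$ large sets at level $j$, so the expected total $q$-value is at most $b|U|/8$.

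For the analysis, put $e(S)=\max\{0,f(B\cap S)-f(S)\}$. For disjoint sets $T_1,T_2,\dots$, submodularity gives

$$f(B\cap T_i)-f(T_i)\le f(B\cup T_1\cup\dots\cup T_{i-1})-f(B\cup T_1\cup\dots\cup T_i).$$

Telescoping over the members of $\mathcal S_j$ with $e(S)>0$ yields

$$\sum_{S\in\mathcal S_j}e(S)\le\beta.\tag{3}$$

Call a large $S\in\mathcal S_j$ *bad* if $e(S)>L_j$. By (3), level $j$ has fewer than $k/2^j$ bad sets. All bad sets are therefore selected with probability at least $\prod_{j\ge1}8^{-(j+1)k/2^j}=8^{-3k}$. Their total $q$-value is at most $\beta\log_2k\le b|U|/4$, since $n\ge n_0$. Conditional on their selection, the procedure avoids aborting with probability at least $1/2$.

Assume this happens. For $v\in B\cap U'$, take the least $j$ with $\kappa_v\le L_j$, and let $S\in\mathcal S_j$ contain $v$. Then $S$ is not bad, $L_j<2\kappa_v$, and

$$\phi'_v(B\cap U')\le f(B\cap S)\le L_j+e(S).$$

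If $S$ is large, this is at most $4\kappa_v$. By (3), the terms $e(S)$ from the other sets contribute at most $\sum_{j\in\mathbb Z}2^{-|j|}\beta^2/(kb)=3M$ over all $v$. □

**Lemma 3.6.** *Given a connectivity function $f$ on $U$, we can compute in polynomial time a laminar family such that every $B\subseteq U$ is a disjoint union of members of total $f$-value at most $3\sum_{v\in B}\phi_v(B)$.*

*Proof.* Root a Gomory–Hu tree. For every threshold $t\ge0$, include all components of the forest of edges heavier than $t$. These sets form a laminar family.

For $v\in B$, let $Z_v\subseteq B$ attain $\phi_v=\phi_v(B)$, and let $D_v$ be the component of $v$ at threshold $\phi_v$. The set $Z_v$ cuts no edge heavier than $\phi_v$, so $D_v\subseteq Z_v$. Hence the distinct maximal sets $D_{v_1},\dots,D_{v_r}$ partition $B$.

Delete the edge immediately above each $D_{v_i}$, if there is one. Its weight is at most $\phi_{v_i}$. The sets $D_{v_i}$ now lie in distinct components $T_i$ of the tree. Each deleted edge borders two components, so (1) gives $\sum_if(T_i)\le2\sum_i\phi_{v_i}$. Finally, $D_{v_i}=T_i\cap Z_{v_i}$, and thus $f(D_{v_i})\le f(T_i)+\phi_{v_i}$. □

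### 3.5. The Decomposition

Algorithm 1 combines these steps. After every peel, $U$ becomes the middle cell, $W$ becomes $W\cap U$, and $f,q,\kappa$ refer to the new cell. If a peel before line 9 leaves $|U|<3s/4$, the algorithm immediately returns $U$ as *unfinished*. On any return, all peeled pieces are merged into one unfinished cell $C\setminus U$.

**Algorithm 1** PROCESSCELL

```
 1: Input: a cell C of size s > n/K.  Set U ← C and W ← C.
 2: for i = 0, 1, 2, ... with μ = 2^(-i/4)·bs/24 do
 3:   Test the vector κ_v·1_{v} for each v ∈ W.
      On a failure, peel (Y, ∅) from Lemma 3.2 and restart line 3.
 4:   Remove from W every v with κ_v > 6β.  If W = ∅, go to line 9.
 5:   Test ⌈n³·e^(8k)⌉ independent runs.
      On a failure, peel (Y, ∅) from Lemma 3.2 and go to line 3.
 6:   Make a fresh run, with final gains λ_v.  Abort if h(I) > μ.
 7:   Try Lemma 3.4 up to ⌈n⌉ times, and make the first peel that has
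      both properties.  Abort if there is none.
 8:   W ← {v ∈ W : κ_v > 96·λ_v}.
 9: Apply Lemma 3.5 and return U as finished.
```

**Theorem 3.7.** *There are a constant $c_0\ge1$ and a randomized algorithm, running in time $n^{O(1)}e^{O(k)}$, that either aborts or returns the following:*

1. *A partition of $V$ into $O(1)$ cells, each either finished or of size at most $n/K$. The direct sum $F$ of their connectivity functions satisfies $F\le f\le F+c_0M$.*
2. *A laminar family $\mathcal L$ of subsets of $V_1$, the union of the finished cells.*

*For every fixed $X$ with $f(X)\le\beta$, with probability at least $e^{-O(k)}$ the algorithm does not abort and $X\cap V_1$ is a symmetric difference of members of $\mathcal L$ of total $F$-value at most $c_0M$.*

*Proof.* Apply Algorithm 1 to unfinished cells larger than $n/K$ until none remains. For each finished cell, put the cell itself and its family from Lemma 3.6 into $\mathcal L$.

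*Sizes and costs.* Each peel starts with $|U|\ge3s/4$ and removes at most $s/2$ elements. Hence every unfinished cell produced has size at most $3s/4$, and Algorithm 1 is called $O(1)$ times.

Within a call, the peels in lines 3 and 5 cost at most $2bs$ in total. Those in line 7 cost at most $\sum_i2^{-i/4}bs$, and line 9 costs at most $bs/2$. Lemma 3.1 proves the first item. There are at most $s$ restarts, and $|W|\le s/2^i$ in phase $i$. This gives the running time.

*One call.* Let $B$ be the smaller of $X\cap C$ and $C\setminus X$. Before the peel in line 9, we always have $f(B\cap U)\le\beta$ and $|B\cap U|\le2|U|/3$. If the test in line 3 passes for some $v\in B$, then $\kappa_v/3\le2\beta$. So line 4 never removes an element of $B$.

Let $\Lambda_i=\sum_{v\in B\cap W}\lambda_v$ in line 6 of phase $i$, and define

$$\xi_i=\exp\big(-k\Lambda_i/(864M)\big).$$

Set $\xi_i=0$ if the phase aborts, and $\xi_i=1$ if its line 6 is never reached.

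We apply Lemma 3.3 with $\theta=2^{-3i/8}k/\beta$, using three estimates:

- Since $a\ge2^{3i/4}b/48$, we have $a\theta^2/18\ge k/(864M)$.
- Since $2^i\le s$, we have $\mu/\beta=\Omega(n^{1/5})$, so $e^{8k-\mu/(50\beta)}\le n^{-2}$.
- The probability that line 5 accepts a state with $\delta>e^{-8k}n^{-2}$ is at most $ne^{-n}$.

Line 7 aborts with probability at most $2^{-n}$. Therefore

$$\mathbb E[\xi_i\mid\text{earlier phases}]\ge(1-3n^{-2})\exp(-2k\,2^{-3i/8}).$$

Multiplying over $0\le i\le\log_2s$ gives $\mathbb E\prod_i\xi_i\ge e^{-9k}/2$. The product lies in $[0,1]$, so it is at least $e^{-11k}$ with probability at least $e^{-9k}/2-e^{-11k}\ge e^{-11k}$. On that event no phase aborts, and $\sum_i\Lambda_i=O(M)$.

If line 9 is reached, every $v\in B\cap U$ left $W$ in line 8 of some phase. As $\kappa_v$ never increases,

$$\sum_{v\in B\cap U}\kappa_v\le96\sum_i\Lambda_i=O(M).$$

By Lemmas 3.5 and 3.6, with further probability $e^{-O(k)}$ the final set $B\cap U$ is a disjoint union of members of total value $O(M)$. The set $X\cap U$ is either this set or its complement in $U$, and $U$ is a member of value zero. Multiplying the conditional success probabilities of the $O(1)$ calls completes the proof. □

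### 3.6. Maximizing the Denominator

For a partition $\mathcal P$, let $R$ contain each part independently with probability $1/2$, and put $\Phi(\mathcal P)=\mathbb E\,g(R)$. Write $R_C=R\setminus C$. Splitting a part $C$ into $S$ and $C\setminus S$ increases $\Phi$ by exactly

$$\Delta_C(S)=\tfrac14\,\mathbb E\big[g(R_C\cup S)+g(R_C\cup(C\setminus S))-g(R_C)-g(R_C\cup C)\big].$$

Note that $\Delta_C$ is a connectivity function on $C$.

**Lemma 3.8.** *For every $X$,*

$$g(X)\le4\Phi(\mathcal P)+4\sum_{C\in\mathcal P}\Delta_C(X\cap C).$$

*Proof.* Submodularity gives

$$g(R\cup X)+g(R\cap X)\le2g(R)+\sum_C\big[g(R_C\cup(X\cap C))-g(R)\big].$$

Here the parts outside $R$ account for $g(R\cup X)$, and those inside account for $g(R\cap X)$. Add the same inequality for the complement of $X$, and take expectations. The right side becomes the claimed bound.

The set $R$ and its complement have the same distribution. Pairing them, submodularity and nonnegativity give $\mathbb E\,g(R\cup X)\ge g(X)/2$ and $\mathbb E\,g(R\cap X)\ge g(X)/2$. The other two terms on the left are nonnegative. □

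When $X$ is a union of parts, this is the random-set bound $g(X)\le4\Phi$ of Feige et al. (2011). It shows that $g(R)\in[0,4\Phi]$, so sampling estimates $\Phi$ to inverse polynomial relative error.

**Lemma 3.9.** *Let $F$ be a connectivity function, $\mathcal L$ a laminar family, and $L>0$. In randomized polynomial time we can find $Y$ with $F(Y)\le3L$ and the following guarantee. If $X$ is a symmetric difference of members of total $F$-value at most $L$, then $g(Y)\ge g(X)/32$ with probability at least $3/4$.*

*Proof.* Discard members with $F(D)>L$. Give each remaining member the price $c(D)=F(D)+L/(2n)$. There are at most $2n$ members, so those representing $X$ have total price at most $2L$.

Maintain the partition generated by the members chosen so far. Repeatedly choose the member with the largest estimated increase in $\Phi$ per unit price. Stop when the total price reaches $2L$ or no member remains. By laminarity, every union of parts is, up to complementation, a symmetric difference of chosen members. Its $F$-value is thus at most $3L$.

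If every member is chosen, then $\Phi\ge g(X)/4$. Otherwise, consider a step with $\Phi<g(X)/8$. By Lemma 3.8, $\sum_C\Delta_C(X\cap C)\ge g(X)/8$. Each member splits at most one current part. Applying (1) to each $\Delta_C$, we see that the gains of the members representing $X$ sum to at least $g(X)/8$. Some member therefore gains at least $g(X)/(16L)$ per unit price.

Estimate all values of $\Phi$ to relative error $1/(100n)$, with total failure probability at most $1/8$. The chosen member then gains at least $g(X)/(32L)$ per unit price. In all cases the final potential is at least $g(X)/16$. A random union of parts has value at least $\Phi/2$ with probability at least $1/7$. Return the best of 14 such unions. □

### 3.7. The Recursion

The small cells are handled by repeatedly splitting one of them, with a recursive call choosing the split. Constantly many splits recover a fixed fraction of the value, so the losses in $g$ do not compound.

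**Algorithm 2** BUDGET$(f,g,\beta,n,k)$

```
 1: If n ≤ n₀, solve Problem 2 by enumeration and return.
 2: Apply Theorem 3.7.  If it aborts, this trial returns ∅.
 3: Find Y₁ ⊆ V₁ by Lemma 3.9, with L = c₀M.
 4: Let P consist of the cells partitioning V₂ = V \ V₁.
    Set m ← |P|, spent ← 0, and k' ← max{1, k/K^(1/10)}.
 5: while V₂ ≠ ∅ and spent < 128β do
 6:   For each C ∈ P and β' ∈ {β/m, 2β/m, ..., β}, compute
      S(C,β') ← BUDGET(f_C, Δ_C, β', n/K, k').
 7:   Choose the pair maximizing Δ_C(S(C,β'))/β'.
 8:   Peel (S(C,β'), ∅) from C, and update P.
      Set spent ← spent + β' and m ← m + 1.
 9: Let Y₂ maximize g among all unions of cells of P.
10: This trial returns whichever of Y₁, Y₂ has larger g-value.
```

Here $f_C$ is the connectivity function of $C$, and $\Delta_C$ is defined from the restriction of $g$ to $V_2$. The algorithm makes $e^{O(k)}$ independent trials of lines 2–10 and keeps the output of largest $g$-value. Each call in line 6 is likewise repeated a constant number of times, keeping the best output.

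**Theorem 3.10.** *Let $f$ be a connectivity function, $g$ a nonnegative submodular function, $\beta>0$, and $1\le k\le n^{1/10}$. Algorithm 2 runs in time $n^{O(1)}e^{O(k)}$. Its output always satisfies $f(Y)\le4c_0\sqrt{n/k}\,\beta$. With probability at least $1/2$,*

$$g(Y)\ge\tfrac1{64}\max\{g(X):f(X)\le\beta\}.$$

*Proof.* We use induction along the recursion. The case $n\le n_0$ is immediate.

*Cost.* We have $f(Y_1)\le3c_0M+c_0M$. The budgets chosen in line 7 sum to at most $129\beta$, and $\sqrt{(n/K)/k'}\le K^{-9/20}\sqrt{n/k}$. A union of final cells has value zero in their direct sum. Lemma 3.1 and the induction hypothesis therefore give

$$f(Y_2)\le c_0M+4\cdot129\cdot4c_0K^{-9/20}M\le3c_0M.$$

*Running time.* Each iteration spends at least $\beta/m$, and $m$ increases by one from a bounded initial value. Since the harmonic series diverges, the numbers of iterations, cells and recursive calls in a trial are bounded by constants. In particular, line 9 and each exact evaluation of $\Delta_C$ use $O(1)$ evaluations of $g$.

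At depth $j$ the parameter is $k_j\le1+kK^{-j/10}$. There are thus $e^{O(k+j)}$ calls at that depth, and each evaluation of a denominator costs $e^{O(j)}$ original queries. Numerators are evaluated as in Section 3.1. The depth is $O(\log n)$, which proves the time bound.

*Value.* Let $X$ be optimal, and put $X_i=X\cap V_i$. With probability at least $e^{-O(k)}$, a trial succeeds in Theorem 3.7, in Lemma 3.9, and in all of its constantly many amplified recursive calls. Consider such a trial. Then $g(Y_1)\ge g(X_1)/32$.

Throughout the loop, $\sum_Cf_C(X\cap C)\le\beta$. Round each term up to a positive multiple $\beta_C$ of $\beta/m$. Then $\beta_C\le\beta$ and $\sum_C\beta_C\le2\beta$. Whenever $\Phi<g(X_2)/8$, induction and Lemma 3.8 give

$$\sum_C\Delta_C(S(C,\beta_C))\ \ge\ \frac1{64}\sum_C\Delta_C(X\cap C)\ \ge\ \frac{g(X_2)}{512}.$$

So the chosen split increases $\Phi$ by at least $g(X_2)\beta'/(1024\beta)$. Once $128\beta$ has been spent, we must have $g(Y_2)\ge\Phi\ge g(X_2)/8$.

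Since $g(X)\le g(X_1)+g(X_2)$, the trial returns value at least $g(X)/64$. Making $e^{O(k)}$ trials raises the success probability to $1/2$. □

Take $k=\Theta(\log n)$, repeat to reduce the failure probability, and apply Lemma 2.1.

**Corollary 3.11.** *Problem 1 has a randomized polynomial-time $O(\sqrt{n/\log n})$-approximation that succeeds with high probability.*

## 4. Hardness

**Theorem 4.1** (Svitkina & Fleischer, 2011, Theorem 3.4). *No algorithm making polynomially many value queries approximates*

$$\min_{\emptyset\ne X\subsetneq V}\frac{f(X)}{|X|\,|V\setminus X|}$$

*within $o(\sqrt{n/\log n})$, even if it is randomized and $f$ is nonnegative, symmetric and submodular.*

The denominator is submodular, so this is an instance of Problem 1. Corollary 3.11 is therefore optimal up to a constant. By Lemma 2.1, the budget violation in Theorem 3.10 with $k=\Theta(\log n)$ is also optimal among polynomial-query algorithms that retain a constant fraction of the value.

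## 5. Extensions

### 5.1. Monotone and Posimodular $f$ and $g$

Posimodular functions include monotone functions, symmetric submodular functions, and sums of these.

**Corollary 5.1.** *Corollary 3.11 also holds when $f$ and $g$ are both nonnegative, submodular and posimodular.*

*Proof.* We use the reduction of Nagamochi & Ibaraki (1998). Add an element $t$. Extend each function symmetrically, assigning to a set $S\ni t$ the value of $V\setminus S$. If exactly one of two sets contains $t$, the submodular inequality for the extension is the posimodular inequality for the original function. Otherwise it is the original submodular inequality. Both extensions are thus submodular, and the attainable ratios are unchanged. □

For monotone functions, the empty set can be excluded by trying each $v$ and using $f(\cdot\cup\{v\})$ and $g(\cdot\cup\{v\})$. This also improves the $O(\sqrt n\log n)$ guarantee of Bai et al. (2016).

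### 5.2. Approximating a Symmetric Function Everywhere

**Theorem 5.2.** *Let $f$ be nonnegative, symmetric and submodular. In randomized polynomial time we can construct a function $\hat f$, evaluable in polynomial time without the oracle, such that with high probability*

$$f(X)\le\hat f(X)\le O(\sqrt{n/\log n})\,f(X)\qquad\text{for all }X\subseteq V.$$

*This factor is optimal up to a constant.*

*Proof.* We may subtract $f(\emptyset)$ and add it back afterwards. For given $\beta$ and $k$, we recursively construct an upper bound on $f$. For each fixed $X$ with $f(X)\le\beta$, this bound will be at most $4c_0M$ with probability at least $1/2$.

For $n\le n_0$, store all values. Otherwise apply Theorem 3.7, and let $m$ be the number of unfinished cells. For each such cell $C$ and each $\beta'\in\{\beta/m,\dots,\beta\}$, build constantly many independent recursive bounds with parameters $n/K$ and $k'$. Let $\hat f_C$ be the minimum of all bounds built for $C$.

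Let $\ell(X)$ be the least total $F$-value of members of $\mathcal L$ whose symmetric difference is $X\cap V_1$. Dynamic programming on the laminar family computes it from stored values. Then

$$f(X)\le c_0M+\ell(X)+\sum_C\hat f_C(X\cap C).$$

If $f(X)\le\beta$, the rounded budgets $\beta_C$ sum to at most $2\beta$. So with probability at least $e^{-O(k)}$, the right side is at most $2c_0M+8c_0K^{-9/20}M\le4c_0M$. Take the minimum over $e^{O(k)}$ trials, with an aborted trial contributing $+\infty$. Time and size are bounded as in Theorem 3.10.

Finally, set $k=\Theta(\log n)$. Take the minimum over all budgets in Lemma 2.1, with $2n$ independent copies for each. Set $\hat f(X)=0$ if $X$ cuts no Gomory–Hu edge of positive weight. A union bound over the $2^n$ sets proves the guarantee.

An asymptotically better factor would contradict Theorem 4.1, because the ratio defined by $\hat f$ can be minimized without further queries. □
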